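# The Exact Order of the Minimax Regret of Momentum SGD under Gradient Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax dynamic regret of constant-step SGD with Heavy-Ball or Nesterov momentum on smooth, strongly convex losses with an $L_{p,q}$ gradient-variation budget. Sahu, Hogan and Wells introduced this quantity and stated a lower bound for it. For all $p,q\in[1,\infty]$, we prove upper and lower bounds that match in the horizon, the budget, the noise level, both curvature constants and the momentum parameter. The true value is polynomially larger than the earlier bound in most regimes, and its dependence on the condition number changes at $p=d-1$. Its statistical term carries no momentum penalty, which refutes one case of the earlier bound. We also show that the Heavy-Ball penalty persists at every stable step size. Finally, for fixed condition number we find the minimax regret over all policies. Every constant-parameter momentum method is polynomially suboptimal exactly when $q(1+d/p)<2$.

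## 1 Introduction

Let $G_1,\dots,G_T:\mathbb R^d\to\mathbb R$ be $\mu$-strongly convex and $L$-smooth. A learner who receives one noisy gradient per round wants to follow the solutions

$$\theta_t^\star=\arg\min_{\theta\in\mathbb R^d}G_t(\theta).\tag{Opt}$$

Sahu, Hogan and Wells [17] study the class $\Pi_\beta$ of SGD methods with momentum $\beta$ and constant step size $\gamma\le c_0(1-\beta)^2/L$. They allow the gradients to vary within a budget $V$, measured in $L^p$ over space and $\ell^q$ over time. Put $\alpha=1+d/p$, $\kappa=L/\mu$ and $\tau=\kappa/(1-\beta)$. Their main theorem asserts that the minimax regret of $\Pi_\beta$ is at least a constant times the larger of

$$\mathrm I=\Big(\frac{\sigma^2V^q}{1-\beta}\Big)^{\frac2{\alpha q+2}}\mu^{\frac{\alpha q-2q-2}{\alpha q+2}}\,T^{\frac{\alpha q}{\alpha q+2}},\qquad \mathrm{II}=\mu^{1-\frac2\alpha}V^{\frac2\alpha}\,\tau^{\frac2{\alpha q}}\,T^{1-\frac2{\alpha q}}.\tag{1.1}$$

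Their corresponding regret upper bound covers only evenly spread drift with $p=\infty$. This leaves the following question.

> *What is the true worst-case regret of momentum SGD under a gradient-variation budget, and when can another policy do better?*

**Our contributions.**

1. **Matching bounds in every parameter.** Theorem 3.1 gives the minimax regret of $\Pi_\beta$ up to factors that depend only on $(d,p,q)$.
2. **A momentum penalty without the step-size cap.** Theorem 3.2 shows that large steps do not rescue Heavy-Ball, because they expose it to resonance.
3. **The rate for unrestricted policies.** Theorem 3.3 gives a lower bound for all policies and an algorithm that attains it for fixed $\kappa$, with no logarithmic loss.

The main tool is a sharp Sobolev stability estimate for the barycenter of a Gibbs measure (Lemma B.1). It lets us replace the minimizers by near-minimizers that move much less.

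### 1.1 Related Work

#### 1.1.1 Momentum under Noise and Drift

Yuan, Ying and Sayed [20] showed that small-step momentum behaves like SGD with step $\gamma/(1-\beta)$ on a fixed objective. The auxiliary iterate we use to exploit this is standard; see [11]. Cutler, Drusvyatskiy and Harchaoui [7] analyze SGD under bounded minimizer drift. Madden, Becker and Dall'Anese [15] treat the noiseless problem and exhibit divergence of Heavy-Ball under changing curvature. Banman et al. [4] connect such divergence to parametric resonance. The sequel [18] to [17] concerns Adam.

#### 1.1.2 Variation Budgets and Nonlinear Estimation

Besbes, Gur and Zeevi [5] and Chen, Wang and Wang [6] obtain minimax rates for budgets on function values, with the curvature constants held fixed. Block constructions and localized perturbations come from those papers. Our hard losses are an anisotropic version of the ones in [17].

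The suboptimality of linear estimators for inhomogeneous signals is a classical theme [8]. For scalar squared losses, Baby and Wang [2] obtain regret $\tilde O(T^{1/3})$ under a total-variation budget, while linear forecasters need about $T^{1/2}$. Khodadadian [14] proves that constant steps are optimal in scalar Gaussian models with a budget on squared increments. Thus, for quadratics, the powers of $T$ at $(p,q)=(\infty,1)$ and $(\infty,2)$ were known. Path-length bounds for strongly convex losses on bounded domains, with logarithmic factors, appear in [3, 19].

#### 1.1.3 Stable Centers and Unbounded Domains

The bound on the mean loss under a Gibbs measure is familiar from simulated annealing [13]. Barycenters are used to build Lipschitz selections in [9]. Our estimates for thin sets follow classical potential theory [1]. Regularizers of nearly linear growth were used for unconstrained dynamic regret by Jacobsen and Cutkosky [12].

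## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector or of a finite scalar sequence. The norm $\|\cdot\|_p$ is the Lebesgue $L^p$ norm, $p'$ is the conjugate exponent, and $1/\infty=0$. Constants $c,C$ and the symbols $\lesssim,\asymp$ depend only on $(d,p,q)$. Throughout, $\beta\in[0,1)$, $h=1-\beta$ and $k=d-1$.

### 2.2 Problem setup

A deterministic sequence $G=(G_t)_{t\le T}$ is *admissible* if each $G_t$ is $\mu$-strongly convex and $L$-smooth on $\mathbb R^d$, $\theta_1^\star=0$, and

$$\Big(\sum_{t<T}\|\nabla G_{t+1}-\nabla G_t\|_p^q\Big)^{1/q}\le V,\tag{2.1}$$

with a maximum when $q=\infty$. The definition displayed in [17] divides this sum by $T$, but the proof of (1.1) uses (2.1). We follow the proof. For the averaged convention, replace $V$ by $T^{1/q}V$ in our theorems.

In round $t$ the learner plays $\theta_t$, queries $\psi_t$, and observes $Y_t=\nabla G_t(\psi_t)+\xi_t$. Let $\mathbb E_t$ denote expectation given everything that precedes this observation.

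**Assumption 2.1 (Noise).** For some $\sigma>0$, $\mathbb E_t\xi_t=0$ and $\mathbb E_t\|\xi_t\|^4\le\sigma^4$.

The upper bound for momentum uses only second moments. All lower bounds use independent $\mathcal N(0,\frac{\sigma^2}{d+1}I)$ noise, which satisfies the assumption.

**Assumption 2.2 (Nondegeneracy).** We have $\kappa\ge4$, $T\ge8\kappa$, and $(VT^{1-1/q}/\mu)^{1/\alpha}\ge\sigma/(\mu\sqrt T)$.

The last condition says that the whole budget can produce a statistically visible shift. It holds for all large $T$.

Momentum SGD starts from $\theta_1=v_1=0$ and iterates

$$\psi_t=\theta_t+\iota\beta v_t,\qquad v_{t+1}=\beta v_t-\gamma Y_t,\qquad\theta_{t+1}=\theta_t+v_{t+1}.\tag{SGDM}$$

Here $\iota=0$ for Heavy-Ball and $\iota=1$ for Nesterov. The class $\Pi_\beta$ contains both methods with $0<\gamma\le h^2/(8L)$, so we fix the unspecified constant of [17] at $c_0=1/8$. The class $\Pi_{\rm all}$ contains all randomized policies with $\psi_t=\theta_t$.

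Write $R_t=\mathbb E[G_t(\theta_t)-G_t(\theta_t^\star)]$ and $\mathcal R=\sum_{t\le T}R_t$. Let $\mathcal W(\pi)$ be the supremum of $\mathcal R$ under policy $\pi$, over admissible losses and noises. The minimax regret of a class $\Pi$ is $\mathfrak M_T(\Pi)=\inf_{\pi\in\Pi}\mathcal W(\pi)$.

## 3 Theoretical Results

Define

$$K=K(\kappa)=\begin{cases}\kappa^{\frac{d-1-p}{2p}},&p<d-1,\\(1+\log\kappa)^{1-1/p},&p=d-1,\\1,&p>d-1,\end{cases}\qquad s=\min\Big\{\frac2\alpha,\ 1+\frac2\alpha\Big(1-\frac1q\Big)\Big\},$$

and

$$\Gamma=\mu T\Big(\frac{KVT^{1-1/q}}\mu\Big)^{2/\alpha},\qquad D(n)=\Gamma\Big(\frac nT\Big)^s,\qquad F(n)=\frac{\sigma^2T}{\mu n}+D(n).$$

The quantity $D(n)$ will be the cost of reacting to drift with a delay of $n$ rounds. The factor $K$ has a geometric source. If a loss is flat along one axis and steep across it, its minimizer can be moved by altering the loss only in a thin tube. This is unusually cheap in $L^p$ when $p$ is small.

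Assumption 2.2 gives $\Gamma\ge\sigma^2/\mu$. The two terms of $F$ therefore agree at $n_\star=T(\sigma^2/(\mu\Gamma))^{1/(s+1)}\le T$, where each equals

$$S=(\sigma^2/\mu)^{\frac s{s+1}}\,\Gamma^{\frac1{s+1}}.$$

One term decreases in $n$ and the other increases, so

$$\min_{n_0\le n\le T}F(n)\asymp S+D(n_0)\qquad(1\le n_0\le T).\tag{3.1}$$

### 3.1 The minimax regret of momentum SGD

**Theorem 3.1 (Matching bounds for SGDM).** Suppose Assumptions 2.1 and 2.2 hold and $T\ge8\tau$. For all $d\ge1$ and $p,q\in[1,\infty]$,

$$\boxed{\ \mathfrak M_T(\Pi_\beta)\asymp\Big(\frac{\sigma^2}\mu\Big)^{\frac s{s+1}}\Gamma^{\frac1{s+1}}+\Gamma\Big(\frac{\kappa}{(1-\beta)T}\Big)^s=S+D(\tau).\ }$$

Moreover, each $\pi\in\Pi_\beta$ with $n:=h/(\gamma\mu)\le T$ satisfies $\mathcal W(\pi)\asymp F(n)$.

Since $S=D(n_\star)$, the value is of order $D(\max\{n_\star,\tau\})$. Within $\Pi_\beta$, momentum therefore loses more than a constant factor to tuned SGD exactly when $\tau\gg\max\{n_\star,\kappa\}$.

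We now compare with (1.1). For the second terms,

$$D(\tau)/\mathrm{II}=K^{2/\alpha}\,\tau^{\frac2\alpha(1-\frac1q)}\,(T/\tau)^{\frac2\alpha-s}\ge1.$$

The power of $T$ in $S$ is $\frac s{s+1}\ge\frac12$ when $\alpha q<2$, and $1-\frac2{q(\alpha+2)}$ otherwise. It strictly exceeds the power in $\mathrm I$ whenever $1<q<\infty$ or $\alpha q<2$. The table gives three examples with $\mu=\sigma=V=1$.

| $(p,q)$ | Lower bound stated in [17] | Exact order |
|---|---|---|
| $(\infty,1)$ | $h^{-2/3}T^{1/3}+\tau$ | $T^{1/2}+\tau$ |
| $(\infty,2)$ | $h^{-1/2}T^{1/2}+\tau$ | $T^{2/3}+\tau^2$ |
| $(1,1)$, $d=3$ | $h^{-1/3}T^{2/3}+\sqrt{\tau T}$ | $\kappa^{1/6}T^{2/3}+\kappa^{1/4}\sqrt{\tau T}$ |

**Remark (A correction).** Let $q=1$ and $p\le d$. Then $S=(Kh)^{2/(\alpha+2)}\,\mathrm I$, and $D(\tau)=o(S)$ as $T\to\infty$. Hence

$$\limsup_{T\to\infty}\mathfrak M_T(\Pi_\beta)/\mathrm I\lesssim(Kh)^{2/(\alpha+2)}.$$

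The right side vanishes as $\beta\uparrow1$. So under the convention (2.1) used to derive it, the bound $\mathfrak M_T(\Pi_\beta)\gtrsim\mathrm I$ is false in this case. The tuned step size tends to zero with $T$, so the choice of $c_0$ plays no role here.

### 3.2 Removing the step-size cap

The cap in $\Pi_\beta$ forces slow motion, so the penalty $D(\tau)$ could conceivably be caused by the cap alone. For Heavy-Ball, the dependence on $\beta$ survives its removal.

**Theorem 3.2 (Arbitrary step sizes).** Suppose Assumptions 2.1 and 2.2 hold.

1. For every $\gamma>0$ and $\beta\in[0,1)$, both versions of (SGDM) satisfy $\mathcal W\gtrsim S+D(1)$.
2. If $T\ge8\tau$, Heavy-Ball with any $0<\gamma\le2(1+\beta)/L$ satisfies $\mathcal W\gtrsim S+D(1/h)$.

For larger $\gamma$, Heavy-Ball is unstable on the fixed loss $\frac L2\|\theta\|^2$. Thus, for fixed $\kappa$, Theorem 3.1 also describes Heavy-Ball optimized over all stable step sizes.

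### 3.3 Minimax regret over all policies

Let

$$S_\star=(\sigma^2/\mu)^{\frac2{\alpha+2}}\,\Gamma^{\frac\alpha{\alpha+2}},\qquad a=\sqrt{\frac{S_\star}{\mu T}},\qquad c_2=\frac1{200},\qquad M=\frac{\sigma^2}{c_2\mu a}.$$

Our policy plays $\theta_t=\bar\theta_t+w_t$, where $\bar\theta_1=0$ and

$$4Lw_t+\frac{Mw_t}{a+\|w_t\|}=-\sum_{i<t}Y_i,\qquad\bar\theta_{t+1}=\bar\theta_t+\lambda_tw_t,\qquad\lambda_t=\frac{c_2\mu\|w_t\|}{M+2L\|w_t\|}.\tag{3.2}$$

Finding $w_t$ requires solving one scalar quadratic. The effective step size grows with $\|w_t\|$, so the policy reacts quickly to a large shift. The anchor $\bar\theta_t$ then absorbs the displacement, and the step size falls again.

**Theorem 3.3 (Unrestricted policies).** Under Assumptions 2.1 and 2.2,

$$\Big(\frac{K(\sqrt\kappa)}{K(\kappa)}\Big)^{\frac2{\alpha+2}}S_\star+D(1)\ \lesssim\ \mathfrak M_T(\Pi_{\rm all})\ \lesssim\ S_\star+\kappa^2D(1).$$

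Policy (3.2) attains the upper bound.

For fixed $\kappa$ the two sides match. When $p\ge d-1$ the prefactor is of constant order, so the statistical terms also match in $\kappa$.

If $\alpha q\ge2$, then $S=S_\star$, and tuned SGD is minimax optimal for fixed $\kappa$. If $\alpha q<2$, then

$$S/S_\star=(\mu\Gamma/\sigma^2)^{\frac1{s+1}-\frac\alpha{\alpha+2}}$$

grows as a power of $T$, while $D(1)$ stays bounded. By Theorem 3.2, no choice of $(\gamma,\beta)$ then attains the minimax rate.

## 4 Conclusion

Within $\Pi_\beta$, the worst-case regret depends on $(\gamma,\beta)$ only through the memory length $(1-\beta)/(\gamma\mu)$, as long as that length is at most $T$. Momentum is costly when it forces this length above its optimal value. When $\alpha q<2$, the budget can be spent in a burst, and no fixed memory length is optimal.

**Future work and extensions.** Theorem 3.1 is sharp in $\kappa$, but Theorems 3.2 and 3.3 are only partly so. We do not determine the dependence on $\kappa$ for uncapped steps, or for unrestricted policies when $p<d-1$ or the noise is small. Our resonance argument does not cover Nesterov momentum. Adaptation to an unknown budget, adaptively chosen losses, and the dependence of the constants on $d$ are also not treated.

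# Appendix

## A Outline of proofs

Appendix B builds slowly moving comparators and proves the upper bounds. Appendix C builds hard losses and proves the lower bounds. Appendix D contains two auxiliary facts.

For any $\gamma>0$, define

$$\bar n=\min\big\{T,\ \max\{1,\ h/(\gamma\mu),\ (\gamma\mu)^{-1/2}\}\big\}.$$

Proposition C.3 shows that $\mathcal W\gtrsim F(\bar n)$ for both versions of (SGDM).

- **Theorem 3.1.** In $\Pi_\beta$, the number $n=h/(\gamma\mu)$ ranges over $[8\tau,\infty)$, and $\bar n=\min\{T,n\}$ because $\gamma\mu\le h^2$. Combine Propositions B.3 and C.3 with (3.1).
- **Theorem 3.2.** Part 1 follows from Proposition C.3 and (3.1). Part 2 adds Proposition C.4.
- **Theorem 3.3.** Combine Proposition B.4, Lemma C.2 and Proposition C.5.

With $W=KV/\mu$, we will use the identity

$$D(N)=\mu N\,(WN^{1-1/q})^{2/\alpha}\,(T/N)^{(1-\frac2{\alpha q})_+}.\tag{A.1}$$

Both sides are proportional to $N^s$ and equal $\Gamma$ at $N=T$.

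## B Proofs of the upper bounds

### B.1 A stable choice of near-minimizers

For $a>0$, let $b_a(f)$ be the mean of the probability density proportional to $e^{-f/(\mu a^2)}$. Let $b_0(f)$ be the minimizer of $f$.

**Lemma B.1 (Stability of the Gibbs barycenter).** Let $f,g$ be $\mu$-strongly convex and $L$-smooth, and let $a>0$. Then

$$f(b_a(f))-\min f\le d\mu a^2,\qquad\|b_a(f)-b_0(f)\|\le\sqrt d\,a,\tag{B.1}$$

$$\|b_a(f)-b_a(g)\|\lesssim\frac K\mu\,a^{1-\alpha}\,\|\nabla f-\nabla g\|_p.\tag{B.2}$$

*Proof.* Replacing $f$ by $f(a\,\cdot)/(\mu a^2)$, and likewise $g$, reduces the claim to $\mu=a=1$ and $L=\kappa$.

Let $Z$ have density proportional to $e^{-f}$. Integration by parts gives $\mathbb E\langle\nabla f(Z),Z-b_0(f)\rangle=d$. The inner product dominates both $f(Z)-\min f$ and $\|Z-b_0(f)\|^2$. Jensen's inequality gives (B.1), and we also obtain $\mathbb E\|Z-\mathbb EZ\|^2\le d$.

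Put $\phi=g-f$. The functions $f+\lambda\phi$, $0\le\lambda\le1$, satisfy the same curvature bounds as $f$. Their Gibbs densities have uniformly Gaussian tails, so we may differentiate under the integral:

$$\frac{d}{d\lambda}b_1(f+\lambda\phi)=-\operatorname{Cov}(Z,\phi(Z)),\qquad Z\sim e^{-f-\lambda\phi}.$$

Fix $\lambda$ and a direction. Rotate and translate so that this direction is the first axis and $\mathbb EZ=0$. It suffices to prove

$$|\mathbb E[Z_1\phi(Z)]|\lesssim K\|\nabla\phi\|_p.\tag{B.3}$$

Write points as $(x,y)\in\mathbb R\times\mathbb R^k$. Let $\tilde\phi(x,y)$ be the average of $\phi(x,y+u)$ over $\|u\|\le1$, with $\tilde\phi=\phi$ if $k=0$.

**Step 1: The averaged part.** Let $\hat\phi(x,y)=\int_0^1\tilde\phi(x+t,y)\,dt$. At every point, both $|\tilde\phi-\hat\phi|$ and $\|\nabla\hat\phi\|$ are bounded by the average of $\|\nabla\phi\|$ over a cylinder of fixed volume. By Hölder's inequality this average is $\lesssim\|\nabla\phi\|_p$. Since $\mathbb EZ_1=0$,

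$$|\mathbb E[Z_1\tilde\phi(Z)]|=|\mathbb E[Z_1(\tilde\phi(Z)-\hat\phi(0))]|\lesssim\mathbb E\big[\|Z\|(1+\|Z\|)\big]\,\|\nabla\phi\|_p\lesssim\|\nabla\phi\|_p.$$

This settles $k=0$. Assume from now on that $k\ge1$.

**Step 2: The remainder on one slice.** Put $\mathcal K(u)=\|u\|^{1-k}\mathbf 1\{\|u\|\le1\}$. Integration along rays gives

$$|\phi-\tilde\phi|(x,y)\lesssim\int\|\nabla\phi(x,y+u)\|\,\mathcal K(u)\,du.$$

Let $\varrho_x$ be the conditional density of the last $k$ coordinates given $Z_1=x$, and let $r=\kappa^{-1/2}$. The potential of $\varrho_x$ is $\kappa$-smooth. Comparison with a Gaussian centered at its mode gives $\varrho_x\le(\kappa/2\pi)^{k/2}\le r^{-k}$, and hence $\|\varrho_x\|_{p'}\le r^{-k/p}$.

Split $\mathcal K$ at radius $r$ and apply Young's convolution inequality:

$$\begin{aligned}\|\varrho_x*\mathcal K\|_{p'}&\le\|\varrho_x\|_{p'}\|\mathcal K\mathbf 1_{\|u\|\le r}\|_1+\|\mathcal K\mathbf 1_{\|u\|>r}\|_{p'}\\&\lesssim r^{1-k/p}+\Big(\int_r^1t^{(1-k/p)p'}\,\frac{dt}t\Big)^{1/p'}\lesssim K.\end{aligned}$$

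For $p=1$ the second term is read as $r^{1-k}$. The three cases in the definition of $K$ correspond to the sign of $1-k/p$. Hölder's inequality now gives

$$\mathbb E\big[|\phi-\tilde\phi|(Z)\mid Z_1=x\big]\lesssim K\,\|\nabla\phi(x,\cdot)\|_{L^p(\mathbb R^k)}.$$

**Step 3: Integration over slices.** Let $\varpi$ be the density of $Z_1$. By Lemma D.2, $|x|\varpi(x)\le e$. Also $\int|x|\varpi(x)\,dx\le\sqrt d$, so this function has bounded $L^{p'}$ norm. Hölder's inequality in $x$ gives

$$\mathbb E\big[|Z_1|\,|\phi-\tilde\phi|(Z)\big]\lesssim K\|\nabla\phi\|_p.$$

Together with Step 1, this proves (B.3). ∎

**Lemma B.2 (Comparators).** Let $G$ be admissible, let $a\ge0$, and let $N\in\{1,\dots,T\}$. Split the rounds into consecutive blocks $I_j$ of length $N$, the last possibly shorter. There are deterministic points $u_0,\dots,u_T$ with $\|u_0\|\le\sqrt d\,a$ for which

$$\varepsilon_t=G_t(u_t)-G_t(\theta_t^\star),\qquad\delta_t=\|u_t-u_{t-1}\|,\qquad P_j=\sum_{t\in I_j}\delta_t$$

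satisfy

$$\sum_t\varepsilon_t\lesssim\mu Ta^2+D(N),\qquad\mu N\sum_jP_j^2\lesssim D(N).$$

If $a>0$, they also satisfy $\sum_t\delta_t\lesssim a^{1-\alpha}WT^{1-1/q}$.

*Proof.* Let $\nu_t=K\|\nabla G_{t+1}-\nabla G_t\|_p/\mu$ for $t<T$, and let $\nu_T=0$. Define

$$a_j=\Big(\sum_{t\in I_j}\nu_t\Big)^{1/\alpha},\qquad\bar a_j=\max\{a,a_j\},\qquad\ell_j=\bar a_j^{1-\alpha}a_j^\alpha,$$

with $a_0=0$, and with $\ell_j=0$ whenever $a_j=0$. Set $u_0=b_a(G_1)$ and $u_t=b_{\bar a_j}(G_t)$ for $t\in I_j$.

By (B.2), the changes $G_t\to G_{t+1}$ for $t\in I_j$, made at scale $\bar a_j$, move the barycenter by a total of $\lesssim\ell_j$. If $\bar a_{j-1}\ne\bar a_j$, the larger of the two equals $a_i=\ell_i$ for some $i\in\{j-1,j\}$. By (B.1), changing the scale then moves the barycenter by at most $2\sqrt d\,\ell_i$. Hence $P_j\lesssim\ell_{j-1}+\ell_j$.

Hölder's inequality within blocks gives $\|(a_j^\alpha)_j\|_{\ell^q}\le WN^{1-1/q}$. There are at most $2T/N$ blocks. Comparing $\ell^{2/\alpha}$ with $\ell^q$ and using (A.1) gives

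$$\mu N\sum_ja_j^2\lesssim D(N).$$

The first two claims follow because $\varepsilon_t\le d\mu\bar a_j^2$ on $I_j$ and $\ell_j\le a_j$. The last follows from $\ell_j\le a^{1-\alpha}a_j^\alpha$ and $\sum_t\nu_t\le WT^{1-1/q}$. ∎

### B.2 Proof of the SGDM regret bound

**Proposition B.3.** If $\pi\in\Pi_\beta$ and $n=h/(\gamma\mu)\le T$, then $\mathcal W(\pi)\lesssim F(n)$.

*Proof.* Put $\eta=\gamma/h=1/(\mu n)$, so that $\eta L\le h/8$. Take the comparators of Lemma B.2 with $a=0$ and $N=\lceil n\rceil$. The point $\tilde\theta_t=\theta_t+(\beta/h)v_t$ satisfies

$$\tilde\theta_{t+1}=\tilde\theta_t-\eta Y_t,\qquad\|\tilde\theta_t-\psi_t\|\le\|v_t\|/h.$$

Let $g_t=\nabla G_t(\psi_t)$ and $\rho_t=G_t(\psi_t)-G_t(\theta_t^\star)$. Smoothness gives $\|g_t\|^2\le2L\rho_t$, and so $\|g_t\|\|v_t\|/h\le\rho_t/4+2L\|v_t\|^2/h^2$. By strong convexity,

$$\begin{aligned}\langle g_t,\tilde\theta_t-u_t\rangle&\ge\rho_t-\varepsilon_t+\frac\mu2\|\psi_t-u_t\|^2-\frac{\|g_t\|\|v_t\|}h\\&\ge\frac34\rho_t-\varepsilon_t+\frac\mu4\|\tilde\theta_t-u_t\|^2-\frac{5L}{2h^2}\|v_t\|^2.\end{aligned}$$

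Expanding the square and using $2\eta L\le1/4$ gives

$$\mathbb E_t\|\tilde\theta_{t+1}-u_t\|^2\le\Big(1-\frac1{2n}\Big)\|\tilde\theta_t-u_t\|^2-\frac54\eta\rho_t+2\eta\varepsilon_t+\frac{5\eta L}{h^2}\|v_t\|^2+\eta^2\sigma^2.$$

Since $\mathbb E_tv_{t+1}=\beta v_t+h(-\eta g_t)$, convexity gives

$$\mathbb E_t\|v_{t+1}\|^2\le(1-h)\|v_t\|^2+2h\eta^2L\rho_t+h^2\eta^2\sigma^2.$$

Add $\Lambda=10\eta L/h^3$ times the second inequality to the first. The coefficients of the sum obey the following bounds.

- For $\rho_t$: at most $(-\frac54+\frac{20}{64})\eta\le-\frac\eta2$.
- For $\|v_t\|^2$: exactly $\Lambda(1-\frac h2)$, which is at most $\Lambda(1-\frac1{2n})-\eta L$.
- For $\sigma^2$: at most $3\eta^2$.

Smoothness also gives $G_t(\theta_t)-G_t(\theta_t^\star)\le2\rho_t+L\|v_t\|^2$. Define $X_t\ge0$ by $X_t^2=\mathbb E[\|\tilde\theta_t-u_{t-1}\|^2+\Lambda\|v_t\|^2]$. Then $X_1=0$, and Minkowski's inequality yields

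$$X_{t+1}^2+\frac\eta4R_t\le\Big(1-\frac1{2n}\Big)(X_t+\delta_t)^2+2\eta\varepsilon_t+3\eta^2\sigma^2.$$

Lemmas D.1 and B.2 give

$$\mathcal R\lesssim T\eta\sigma^2+\sum_t\varepsilon_t+\mu n\sum_jP_j^2\lesssim F(n).\qquad∎$$

### B.3 Proof of the regret bound for policy (3.2)

**Proposition B.4.** Policy (3.2) satisfies $\mathcal W\lesssim S_\star+\kappa^2D(1)$.

*Proof.* Take the comparators of Lemma B.2 with $N=1$ and the value $a$ from Section 3.3. Define

$$y_t=u_t-\bar\theta_t,\qquad e_t=\theta_t-u_t=w_t-y_t,\qquad U(y)=M\|y\|+2L\|y\|^2,$$

$$\mathsf A=\sum_t\mathbb E\|w_t\|^2,\qquad\mathsf E=\sum_t\mathbb E\|e_t\|^2,\qquad Q=U(u_1)+\sum_t(M\delta_t+\mu\kappa^2\delta_t^2).$$

These quantities are finite, since the updates and the gradients grow at most linearly.

**Step 1: The anchor keeps $w_t$ small.** We have $0\le\lambda_t\le1$ and $y_t-\lambda_tw_t=(1-\lambda_t)y_t-\lambda_te_t$. Moreover,

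$$U(y_t)-U(e_t)\ge(M+2L\|w_t\|)(\|w_t\|-2\|e_t\|).$$

Convexity of $U$ and the definition of $\lambda_t$ therefore give

$$U(y_t-\lambda_tw_t)\le U(y_t)-c_2\mu\big(\tfrac12\|w_t\|^2-2\|e_t\|^2\big).$$

For $t<T$, moving the comparator costs

$$\begin{aligned}U(y_{t+1})-U(y_t-\lambda_tw_t)&\le M\delta_{t+1}+4L\delta_{t+1}\|y_{t+1}\|\\&\le M\delta_{t+1}+C\mu\kappa^2\delta_{t+1}^2+\frac{c_2\mu}4\big(\|w_{t+1}\|^2+\|e_{t+1}\|^2\big).\end{aligned}$$

Summing and using $U\ge0$, we obtain

$$\mu\mathsf A\le9\mu\mathsf E+CQ.\tag{B.4}$$

**Step 2: One mirror-descent step.** Let

$$\Psi(w)=2L\|w\|^2+M\Omega(w),\qquad\Omega(w)=\|w\|-a\log(1+\|w\|/a),$$

and let $\mathcal B$ be the Bregman divergence of $\Psi$. By (3.2), $w_1=0$ and $\nabla\Psi(w_{t+1})=\nabla\Psi(w_t)-Y_t$. The three-point identity reads

$$\langle Y_t,e_t\rangle=\mathcal B(y_t,w_t)-\mathcal B(y_t,w_{t+1})+\Xi_t,\tag{B.5}$$

where $\Xi_t=\langle Y_t,w_t-w_{t+1}\rangle-\mathcal B(w_{t+1},w_t)$.

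Put $A=a+\|w_t\|$ and $b=\|w_{t+1}-w_t\|$. Since $\nabla^2\Omega(w)\succeq a(a+\|w\|)^{-2}I$, Taylor's formula gives

$$\mathcal B(w_{t+1},w_t)\ge2Lb^2+Ma\Big(\frac bA-\log\Big(1+\frac bA\Big)\Big)\ge2Lb^2+\frac{Ma}4\min\Big\{\frac{b^2}{A^2},\frac bA\Big\}.$$

Use one copy of $Lb^2$ against the gradient and the remaining terms against the noise. Maximize separately over $b\le A$ and $b>A$, using $(x-x_0)_+\le x^2/(4x_0)$ in the second case. This gives

$$\Xi_t\le\frac{\|\nabla G_t(\theta_t)\|^2}{4L}+\frac{\|\xi_t\|^2A^2}{Ma}+\frac{\|\xi_t\|^4A^2}{4LM^2a^2}.$$

Because $Ma=\sigma^2/(c_2\mu)$, it follows that

$$\mathbb E\,\Xi_t\le\tfrac12R_t+4c_2\mu\,(a^2+\mathbb E\|w_t\|^2).$$

**Step 3: Summation.** Let $t<T$ and $\Delta=\|y_{t+1}-y_t\|\le\delta_{t+1}+\lambda_t\|w_t\|$. We have $\|\nabla\Omega\|\le1$, $M\lambda_t\le c_2\mu\|w_t\|$ and $2L\lambda_t\le c_2\mu$. Hence

$$\begin{aligned}\mathcal B(y_{t+1},w_{t+1})-\mathcal B(y_t,w_{t+1})&\le2M\Delta+4L\Delta\|e_{t+1}\|\\&\le\frac\mu8\|e_{t+1}\|^2+2M\Delta+32\mu\kappa^2\Delta^2\\&\le\frac\mu8\|e_{t+1}\|^2+3c_2\mu\|w_t\|^2+2M\delta_{t+1}+64\mu\kappa^2\delta_{t+1}^2.\end{aligned}$$

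Strong convexity gives $\mathbb E\langle Y_t,e_t\rangle\ge R_t-\varepsilon_t+\frac\mu2\mathbb E\|e_t\|^2$. Also $\mathcal B(y_1,w_1)\le U(u_1)$. Summing (B.5) yields

$$\frac12\mathcal R+\frac38\mu\mathsf E\le\sum_t\varepsilon_t+4c_2\mu Ta^2+7c_2\mu\mathsf A+CQ.$$

Insert (B.4). The term in $\mathsf E$ is absorbed because $63c_2<3/8$. By Lemma B.2 and $L\le\mu T$,

$$\mathcal R\lesssim\mu Ta^2+\frac{\sigma^2}\mu\big(1+a^{-\alpha}WT^{1-1/q}\big)+\kappa^2D(1).$$

Finally, $\mu Ta^2=\frac{\sigma^2}\mu a^{-\alpha}WT^{1-1/q}=S_\star$, and $\sigma^2/\mu\le S_\star$. ∎

## C Minimax lower bounds

### C.1 Constructing losses that differ on a thin tube

Fix $r\in[\kappa^{-1/2},1]$ and write $\theta=(x,y)\in\mathbb R\times\mathbb R^k$. Let $\varphi$ be a smooth function supported in $[-1,1]$ with $\varphi(x)=x$ for $|x|\le1/2$. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define

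$$\chi(y)=\begin{cases}\chi_0(\|y\|/r),&p<k,\\ \chi_0\big(1+\frac{\log(\|y\|/r)}{\log(2/r)}\big),&p=k,\\ \chi_0(\|y\|),&p>k,\end{cases}$$

with $\chi(0)=1$. When $k=0$, omit $y$ and take $\chi=1$.

In each case $\chi=1$ for $\|y\|\le r$ and $\chi=0$ for $\|y\|\ge2$. Pointwise, $\|\nabla\chi\|\lesssim r^{-1}$ and $\|\nabla^2\chi\|\lesssim r^{-2}$. We also have

$$\|\chi\|_p+\|\nabla\chi\|_p\lesssim1/K(r^{-2}).\tag{C.1}$$

For $p\ne k$ this follows by scaling. For $p=k$, integrate the bound $\|\nabla\chi(y)\|\lesssim1/(\|y\|\log(2/r))$ over $r\le\|y\|\le2$, and then control $\|\chi\|_p$ by Poincaré's inequality.

For $a>0$, set

$$f_z(x,y)=\mu x^2+\frac L4\|y\|^2-2\mu za\,\varphi(x/a)\,\chi(y/a).$$

**Lemma C.1.** There is $c_1\in(0,1/4]$ such that for $|z|,|z'|\le c_1a$, the function $f_z$ is $\mu$-strongly convex and $L$-smooth with minimizer $(z,0)$, and

$$f_z(x,y)-\min f_z\ge\frac\mu2(x-z)^2+\frac L8\|y\|^2,\tag{C.2}$$

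$$\|\nabla f_z-\nabla f_{z'}\|_p\lesssim\mu|z-z'|\,a^{d/p}/K(r^{-2}).\tag{C.3}$$

*Proof.* The quadratic part has Hessian $H=\operatorname{diag}(2\mu,\frac L2I)$. Since $r^{-2}\le\kappa$, the $xx$, $xy$ and $yy$ blocks of the perturbation's Hessian are bounded by $Cc_1\mu$, $Cc_1\sqrt{\mu L}$ and $Cc_1L$. For small $c_1$ we therefore have $\frac12H\preceq\nabla^2f_z\preceq\frac32H$. This gives the curvature bounds because $\kappa\ge4$. The gradient vanishes at $(z,0)$, which gives (C.2). Finally, (C.3) follows from (C.1) by scaling. ∎

Let $N,J\ge1$ be integers with $6NJ\le T$. We call $(z_t)$ a *path* if

$$z_1=0,\qquad|z_t|\le c_1a,\qquad|z_{t+1}-z_t|\le a/N,\qquad z_t=0\ \text{ for }t\ge6NJ.$$

By (C.3), the sequence $G_t=f_{z_t}$ is admissible whenever

$$a\le a_{N,J}:=\big(c\,K(r^{-2})\,VN^{1-1/q}J^{-1/q}/\mu\big)^{1/\alpha}.\tag{C.4}$$

In Sections C.2 and C.3 we take $r=\kappa^{-1/2}$ and $a=a_{N,J}$. We take $J=1$ if $\alpha q<2$, and $J=\lfloor T/(6N)\rfloor$ otherwise. By (A.1), these choices give

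$$\mu JNa^2\asymp D(N).\tag{C.5}$$

Our paths consist of $J$ blocks of length $6N$. A *tent* takes the value $c_1a(1-|i-5N|/N)_+$ at position $i$ of its block. Its squared norm is of order $Na^2$, and tents with arbitrary signs form a path.

### C.2 Lag and noise at every step size

**Lemma C.2.** Every policy in $\Pi_{\rm all}$, and every version of (SGDM), has $\mathcal W\gtrsim D(1)$.

*Proof.* Use tents with $N=1$ and independent uniform signs. Each tent occupies one round, and the point played in that round is independent of the tent's sign. By (C.2), that round costs at least $\mu c_1^2a^2/2$ on average. Apply (C.5). ∎

For (SGDM) run on $G_t=f_{z_t}$, let $m_t$ be the mean of the first coordinate of $\theta_t$, with $m_0=0$. Put $e_t=m_t-z_t$. By (C.2) and Jensen's inequality,

$$e_t^2\le2R_t/\mu.\tag{C.6}$$

We will also use the formula

$$\partial_xf_z(x,y)=2\mu\big(x-z\,\varphi'(x/a)\chi(y/a)\big).\tag{C.7}$$

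**Proposition C.3.** For all $\gamma>0$ and $\beta\in[0,1)$, both versions of (SGDM) have $\mathcal W\gtrsim F(\bar n)$.

*Proof.* **Step 1: Lag.** Let $c_3\le1/6$ be a small constant. If $c_3\bar n<1$, Lemma C.2 already gives $\mathcal W\gtrsim D(\bar n)$. Otherwise use positive tents with $N=\lfloor c_3\bar n\rfloor$.

Put $\bar g_t=\mathbb E\,\partial_xG_t(\psi_t)$ and $\bar v_t=m_t-m_{t-1}$. By (C.7),

$$\|\bar g\|\le2\mu(3\|m\|+C\|z\|)\lesssim\mu(\|e\|+\|z\|).$$

The recursion $\bar v_{t+1}=\beta\bar v_t-\gamma\bar g_t$ with $\bar v_1=0$ gives $\|\bar v\|\le\gamma\|\bar g\|/h$. The sequence of increments $\bar v_{t+1}-\bar v_t=-h\bar v_t-\gamma\bar g_t$ then has norm at most $2\gamma\|\bar g\|$.

Whenever $z_t\ne0$, we have $z_{t-2N}=z_{t-4N}=0$. So on its support, $z=m-e$ equals both its first and its second difference at lag $2N$. The first difference of $m$ is a sum of $2N$ shifts of $\bar v$. The second is a sum of $4N^2$ shifts of the increments of $\bar v$. Therefore

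$$\|z\|\le4\|e\|+\min\Big\{\frac{2N\gamma}h,\ 8N^2\gamma\Big\}\|\bar g\|\le4\|e\|+Cc_3(\|e\|+\|z\|).$$

For small $c_3$ this gives $\|e\|\gtrsim\|z\|$. By (C.5) and (C.6), $\mathcal W\gtrsim D(\bar n)$.

**Step 2: Noise.** If $\bar n>T/4$, then $\sigma^2T/(\mu\bar n)\le4\Gamma\lesssim D(\bar n)$, and we are done. Otherwise let $N=\lceil\bar n\rceil\le T/2$ and take $G_t=\frac\mu2\|\theta\|^2$ for all $t$. Then $\theta_t=-\sum_{i<t}H_{t-i}\xi_i$, where the scalars $H_t$ satisfy $H_0=0$ and

$$H_t-\beta H_{t-1}=\gamma-\gamma\mu\sum_{1\le i<t}\tilde H_i,\qquad\tilde H_i=H_i+\iota\beta(H_i-H_{i-1}).$$

Summing over $t\le j$ gives

$$\gamma j=h\sum_{t\le j}H_t+\beta H_j+\gamma\mu\sum_{t\le j}\sum_{i<t}\tilde H_i.$$

Summing again over $j\le N$ gives

$$\frac{\gamma N^2}2\le(hN+1+3\gamma\mu N^2)\sum_{t\le N}|H_t|\le5\gamma\mu N^2\sum_{t\le N}|H_t|,$$

where we used $N\ge h/(\gamma\mu)$ and $N^2\ge1/(\gamma\mu)$. By Cauchy–Schwarz, $\sum_{t\le N}H_t^2\ge1/(100\mu^2N)$. Thus $R_t\gtrsim\sigma^2/(\mu N)$ for every $t>N$, and $\mathcal W\gtrsim\sigma^2T/(\mu\bar n)$. ∎

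### C.3 Resonance of Heavy-Ball

**Proposition C.4.** If $T\ge8\tau$ and $0<\gamma\le2(1+\beta)/L$, Heavy-Ball has $\mathcal W\gtrsim D(1/h)$.

*Proof.* If $\gamma\mu\le20h^2$, then $\bar n\ge1/(20h)$ and Proposition C.3 applies. Assume $\gamma\mu>20h^2$. Since $\kappa\ge4$, there is $\omega\in(0,\pi/2]$ with

$$(1+\beta)(1-\cos\omega)=2\gamma\mu.$$

It satisfies $\omega^2\ge2\gamma\mu$. Let $N=\lfloor1/h\rfloor\ge1/(2h)$. Then $N\omega\ge\sqrt{10}>\pi$.

**Step 1: An oscillating path.** Fix a smooth $B:\mathbb R\to[0,1]$ supported in $[1,4]$, with $B=1$ on $[2,3]$ and $|B'|\le2$. At position $i$ of each block, let the path take the value

$$\frac{c_1a}{N\omega}\,B(i/N)\cos(\omega i).$$

Its increments are at most $a/N$, as required. On the plateau of $B$ they equal $-\frac{2c_1a}{N\omega}\sin(\frac\omega2)\sin(\omega(i+\frac12))$, and

$$\sum_{i=2N}^{3N-1}\sin^2\big(\omega(i+\tfrac12)\big)\ge\frac N2-\frac1{2\sin\omega}\ge\frac N4.$$

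Hence

$$\sum_t(z_{t+1}-z_t)^2\gtrsim Ja^2/N.\tag{C.8}$$

**Step 2: The mean recursion.** By (C.7),

$$m_{t+1}-(1+\beta)m_t+\beta m_{t-1}=-2\gamma\mu(e_t+\zeta_t),$$

where $\theta_t=(x_t,y_t)$ and $\zeta_t=z_t\,\mathbb E[1-\varphi'(x_t/a)\chi(y_t/a)]$. The integrand vanishes unless $|x_t|>a/2$ or $\|y_t\|>ra$. By (C.2) and Markov's inequality, this event has probability $\lesssim R_t/(\mu a^2)$. A probability is at most its square root, so

$$|\zeta_t|\lesssim\frac{|z_t|}a\sqrt{R_t/\mu}.$$

Multiply the recursion by $z_t$, substitute $m=z+e$, and sum by parts. We extend $z$ by zero, and there are no boundary terms because $z_1=z_T=0$. We obtain

$$\frac{1+\beta}2\sum_t(z_{t+1}-z_t)^2=\sum_te_tE_t+2\gamma\mu\sum_tz_t\zeta_t,\tag{C.9}$$

where

$$E_t=\frac{1+\beta}2(z_{t+1}+z_{t-1}-2z_t\cos\omega)-\frac h2(z_{t+1}-z_{t-1}).$$

**Step 3: Cancellation at frequency $\omega$.** With $B_i=B(i/N)$, the first parenthesis in $E_t$ equals

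$$\frac{c_1a}{N\omega}\big[(B_{i+1}-2B_i+B_{i-1})\cos\omega\cos\omega i-(B_{i+1}-B_{i-1})\sin\omega\sin\omega i\big].$$

Since $N\omega\ge1$ and $h\le1/N$, we get $|E_t|\lesssim a/N^2$. Likewise,

$$2\gamma\mu|z_t\zeta_t|\lesssim\frac{\omega^2z_t^2}a\sqrt{R_t/\mu}\lesssim\frac a{N^2}\sqrt{R_t/\mu}.$$

At most $6NJ$ indices contribute to (C.9). By (C.6), (C.8) and Cauchy–Schwarz,

$$\frac{Ja^2}N\lesssim\frac a{N^2}\sqrt{JN}\sqrt{\mathcal R/\mu}.$$

Thus $\mathcal R\gtrsim\mu JNa^2\asymp D(1/h)$. ∎

### C.4 The statistical lower bound for all policies

**Proposition C.5.** Every $\pi\in\Pi_{\rm all}$ has

$$\mathcal W(\pi)\gtrsim S':=\big(K(\sqrt\kappa)/K\big)^{2/(\alpha+2)}S_\star.$$

*Proof.* Take $r=\kappa^{-1/4}$, an integer $1\le N\le T/6$, and $J=\lfloor T/(6N)\rfloor$. Let $a=\min\{a_{N,J},\ c\sigma/(\mu\sqrt N)\}$ for a small constant $c$. Use tents with independent uniform signs. Since $\nabla\chi(y/a)=0$ for $\|y\|\le ra$, (C.2) gives

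$$\|\nabla f_z(\theta)-\nabla f_{-z}(\theta)\|^2\lesssim\mu^2a^2+\mu^2r^{-4}\|y\|^2\lesssim\mu\big(\mu a^2+f_z(\theta)-\min f_z\big).\tag{C.10}$$

So an unusually informative query must incur a proportionate regret.

Fix a block and all signs outside it. Let $\mathbb P_\pm$ be the laws of the history through the end of this block under its two signs, including the policy's internal randomness. Let $\mathcal R_\pm$ be the corresponding expected regrets within the block. The chain rule for Gaussian observations and (C.10) give

$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\lesssim\mu(\mu Na^2+\mathcal R_+)/\sigma^2.$$

Suppose $\mathcal R_+\le\mu Na^2$. For small $c$ the divergence is then at most $1/2$. By Pinsker's inequality, so is the total variation distance. If $z_t\ge0$ is the positive tent and $x_t$ is the first coordinate of $\theta_t$, then

$$\mathbb E_+(x_t-z_t)^2+\mathbb E_-(x_t+z_t)^2\ge z_t^2\big(\mathbb P_+(x_t\le0)+\mathbb P_-(x_t>0)\big)\ge z_t^2/2.$$

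By (C.2), $\mathcal R_++\mathcal R_-\gtrsim\mu Na^2$. The same conclusion is immediate when $\mathcal R_+>\mu Na^2$.

Sum over blocks and average over signs. With $\Gamma'=(K(\sqrt\kappa)/K)^{2/\alpha}\Gamma$, we obtain from (C.4)

$$\mathcal W(\pi)\gtrsim\mu Ta^2\asymp\min\Big\{\Gamma'\Big(\frac NT\Big)^{2/\alpha},\ \frac{\sigma^2T}{\mu N}\Big\}.$$

Both expressions equal $S'$ at $N_\star=T(\sigma^2/(\mu\Gamma'))^{\alpha/(\alpha+2)}$, and $N_\star\le T$ by Assumption 2.2. If $N_\star\ge1$, take $N=\max\{1,\lfloor N_\star/6\rfloor\}$. If $N_\star<1$, then $S'\le\Gamma T^{-2/\alpha}\le D(1)$, and Lemma C.2 applies. ∎

## D Technical Lemmas

**Lemma D.1 (Block summation).** Let $n\ge1$, and suppose nonnegative sequences satisfy

$$X_{t+1}^2+A_t\le\Big(1-\frac1{2n}\Big)(X_t+\delta_t)^2+b_t\qquad(1\le t\le T).$$

Split the rounds into consecutive blocks $I_j$ of length $\lceil n\rceil$, the last possibly shorter, and put $P_j=\sum_{t\in I_j}\delta_t$. Then

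$$\sum_tA_t\lesssim X_1^2+\sum_tb_t+\sum_jP_j^2.$$

*Proof.* Telescoping gives

$$\sum_tA_t\le X_1^2+\sum_tb_t+2\sum_t\delta_t(X_t+\delta_t).$$

Let $t_j$ be the first index of $I_j$, and let $Q_j=P_j+(\sum_{t\in I_j}b_t)^{1/2}$. For $x,y,b\ge0$ we have $\sqrt{(x+y)^2+b}\le x+\sqrt{y^2+b}$. Induction therefore gives, for $0\le i\le|I_j|$,

$$X_{t_j+i}\le\sum_{l=0}^{i-1}\delta_{t_j+l}+\Big(\big(1-\tfrac1{2n}\big)^iX_{t_j}^2+\sum_{l=0}^{i-1}b_{t_j+l}\Big)^{1/2}.$$

Hence $X_t+\delta_t\le X_{t_j}+Q_j$ on $I_j$, and $X_{t_{j+1}}\le e^{-1/4}X_{t_j}+Q_j$. The second inequality implies $\sum_jX_{t_j}^2\lesssim X_1^2+\sum_jQ_j^2$. The first then gives

$$\sum_t\delta_t(X_t+\delta_t)\le\sum_jP_j(X_{t_j}+Q_j)\lesssim X_1^2+\sum_jQ_j^2,$$

which proves the claim. ∎

**Lemma D.2 (Log-concave marginals).** If $Z$ has a log-concave density and mean zero, the density $\varpi$ of $Z_1$ satisfies $|x|\varpi(x)\le e$ for all $x$.

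*Proof.* We use two published results. Marginals of log-concave densities are log-concave [16]. A log-concave density on $\mathbb R$ is at least $1/e$ times its supremum at its mean [10]. It follows that $\varpi\ge\min\{\varpi(0),\varpi(x)\}\ge\varpi(x)/e$ on the interval between $0$ and $x$. Integrating over this interval proves the claim. ∎
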